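# An Offset Newton Method for Semi-smooth and Singular Problems: Quadratic Convergence with One Evaluation per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a regular solution, Newton's method squares the error with each evaluation of the gradient and the Hessian. The S5N method was designed to keep this rate when the gradient is non-smooth and the solutions are not isolated, but the hypothesis of its local theorem forces the Hessian to exist and be Lipschitz continuous. We replace this hypothesis by a much weaker one, and we also remove convexity. The new ingredient is to evaluate the derivatives at a point slightly offset from the current estimate. The resulting method converges Q-quadratically under an error bound and pointwise strong semi-smoothness whenever the gradient is piecewise smooth, semi-algebraic, or definable in an o-minimal structure. After finitely many restarts, each step uses one gradient, one generalized Hessian, and one linear system. No non-singularity, strict complementarity, or knowledge of the non-smooth structure is required. The method applies to every quadratically regularized optimal transport problem. An example shows that S5N itself can be only linearly convergent under our assumptions.

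## 1 Introduction

Quadratically regularized optimal transport (QROT) is a standard way to compute sparse transport plans (Blondel et al., 2018; Lorenz et al., 2021). Its dual is an unconstrained problem whose gradient $g$ is piecewise affine, whose generalized Hessians $V$ are singular, and whose solution set $\mathcal X$ is unbounded.

For such problems, the paper [S5N] proposes the shifted Newton direction $-(V+\mu\|g\|^\delta I)^{-1}g$. Its main result, Theorem 4, asserts local quadratic convergence for convex objectives with a bounded level set. It assumes the error bound

$$c\cdot\operatorname{dist}(x,\mathcal X)\le\|g(x)\| \tag{1}$$

and the condition

$$\|g(y)-g(x)-V(y-x)\|\le L\|y-x\|^2\quad\text{for all }x,y\text{ near }x^*,\ V\in\partial g(x). \tag{2}$$

Condition (2) excludes non-smoothness at the solution. Letting $y\to x$ shows that $g$ is differentiable. Applying (2) to the three pairs among $x$, $y$, $y+h$, with $\|h\|=\|x-y\|$, then gives $\|\nabla g(x)-\nabla g(y)\|\le6L\|x-y\|$ near $x^*$.

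The fast methods we know for singular, non-smooth problems each pay a price. They assume further regularity, or use an explicit description of the non-smooth structure, or spend up to $d$ evaluations on each squaring of the error in dimension $d$. We show that for piecewise smooth or definable gradients none of these is necessary. Our contributions are as follows.

1. We introduce an offset Newton method and prove that it converges Q-quadratically without (2) and without convexity (Theorem 2). Accuracy $\epsilon$ costs $\log_2\log(1/\epsilon)+O(1)$ evaluations in total. The leading term for the bundle method of Charisopoulos & Davis (2022) is $d\log_2\log(1/\epsilon)$.
2. We prove the geometric fact behind this rate. However singular the solution is, there is an open cone of directions along which a single generalized Hessian suffices for a quadratic step (Lemmas 4 to 7).
3. For QROT we give such a direction explicitly. We obtain convergence of any prescribed order, for all data and all starting points (Theorem 3).
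4. We show that a change of algorithm is needed: S5N is only linearly convergent on a convex piecewise quadratic function of two variables (Proposition 1).

## 2 The Offset Newton Method

### 2.1 Semi-smooth and Definable Functions

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ with a locally Lipschitz gradient $g$. We write $\partial g(x)$ for Clarke's generalized Jacobian, $N(x,r)$ for the closed Euclidean ball, and $\mathcal X=\{x:g(x)=0\}$. For convex $f$, this is the set of minimizers. An *evaluation* at $x$ returns $g(x)$ and an arbitrary element of $\partial g(x)$.

*Definable* means definable in a fixed o-minimal structure (Appendix A). Semi-algebraic maps are definable in every such structure, and little is lost by keeping this case in mind.

Fix a rational $\delta>0$. The main case is $\delta=1$.

**Definition 1.** *A point $x^*\in\mathcal X$ is* admissible *if there are $c,M,R>0$ such that the following hold on $N(x^*,R)$.*

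1. *$c\,(f(x)-f(x^*))\le\|g(x)\|^2$.*
2. *$\|g(x)-V(x-x^*)\|\le M\|x-x^*\|^{1+\delta}$ for all $V\in\partial g(x)$.*
3. *At least one of the following is true.*
   - *(D) The restriction of $g$ to this ball is definable.*
   - *(P) There are $C^1$ maps $F_1,\dots,F_q$ with $g(x)\in\{F_1(x),\dots,F_q(x)\}$ and $\|\nabla F_i(x)-\nabla F_i(x^*)\|\le M\|x-x^*\|^\delta$.*

For convex $f$, item 1 follows from (1), because $f(x)-f(x^*)\le\|g(x)\|\operatorname{dist}(x,\mathcal X)$.

For $\delta=1$, item 2 is strong semi-smoothness at the single point $x^*$. It holds, for example, for gradients built from affine maps and projections onto the semidefinite cone (Sun & Sun, 2002). For semi-algebraic $g$ it always holds with some $\delta>0$ (Bolte et al., 2009). It also follows from (P), after adjusting the constants, by fact (C2) of Appendix A.

### 2.2 The Algorithm

The method works in stages $j=1,2,\dots$, each with a fixed unit vector $v^j$. Within a stage it keeps an estimate $w^k$ of a solution and an offset length $t_k$. It linearizes $g$ at $x^k=w^k+t_kv^j$ and takes a shifted Newton step from $w^k$:

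$$(V_k+\lambda_kI)\,p^k=-(g_k-t_kV_kv^j),\qquad g_k=g(x^k),\quad V_k\in\partial g(x^k). \tag{3}$$

With $t_k=0$ this is the S5N direction. The system may be solved inexactly, with a residual of norm at most $\|g_k\|^{1+\delta}$.

---

**Algorithm 1** Offset Newton method

**Input:** a point $z^1$ and unit vectors $v^1,v^2,\dots$. Stop whenever a zero gradient is found.

For $j=1,2,\dots$:

1. Starting from $z^j$, take one or more safeguard steps (Section 2.3) until reaching a point $w^0$ with $\|g(w^0)\|\le\|g(z^j)\|/j$. Set $t_0=j^2\|g(w^0)\|$.
2. For $k=0,1,\dots$:
   - Evaluate $g_k$ and $V_k$ at $x^k=w^k+t_kv^j$.
   - Set $\lambda_k=j^2\|g_k\|^\delta$ and $t_{k+1}=j^3\|g_k\|^{1+\delta}$, and solve (3).
   - If $V_k+\lambda_kI$ is singular, or $\|p^k\|>t_k/j$, or $t_{k+1}>t_k/2$, go to step 3.
   - Set $w^{k+1}=w^k+p^k$.
3. Set $z^{j+1}=w^k$ if $f(w^k)\le f(w^0)$, and $z^{j+1}=w^0$ otherwise.

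---

The offset is meant to be larger than the error of $w^k$. Then $x^k$ approaches the solution from a direction close to $v^j$. Table 1 compares the method with earlier ones.

Table 1: Conditions used in addition to semi-smoothness and an error bound or growth condition.

| Method | Additional condition | Evaluations per fast step | Rate |
|---|---|---|---|
| Qi & Sun (1993) | All generalized Hessians non-singular | 1 | Quadratic |
| Li et al. (2004); [S5N] | Convexity and a Lipschitz Hessian | 1 | Quadratic |
| Fischer et al. (2016) | An error bound for each smooth piece | 1 | Quadratic |
| Hu et al. (2022) | Smoothness on a manifold | 1 | Superlinear |
| Deng et al. (2025); Ding et al. (2026) | Explicit semidefinite or polyhedral structure | 1, plus a correction | Superlinear |
| Charisopoulos & Davis (2022) | Uniform semi-smoothness along $\mathcal X$ | Up to $d$ | Quadratic |
| Algorithm 1 | (D) or (P) | 1 | Quadratic |

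### 2.3 Safeguard Steps and Direction Selection

A *safeguard step* from $y$ picks $V\in\partial g(y)$ and tries $\lambda=1,2,4,\dots$ until $p=-(V+\lambda I)^{-1}g(y)$ exists and satisfies

$$\|p\|\le\|g(y)\|,\qquad f(y+p)\le f(y)-\frac{\|g(y)\|^2}{4\lambda}.$$

It returns $y^+=y+p$. The analysis uses only the conclusion of Lemma 1, so any other step with that property can be substituted.

We call the directions *recurrent* if every nonempty open subset of the unit sphere contains $v^j$ for infinitely many $j$. Independent uniform directions are recurrent with probability one.

### 2.4 Convergence Analysis

**Assumption 1.** *The function $f$ is bounded below. With $\mathcal L=\{x:f(x)\le f(z^1)\}$, the number $H=\sup\{\|V\|:V\in\partial g(x),\ x\in\mathcal L\}$ is finite.*

**Theorem 1.** *Under Assumption 1, one of the following occurs. Algorithm 1 stops at a point of $\mathcal X$; or it has a last stage, whose iterates converge to a point of $\mathcal X$; or it has infinitely many stages and $g(z^j)\to0$.*

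Our main result excludes the third case.

**Theorem 2.** *Let Assumption 1 hold and let the directions be recurrent. Suppose that one of the following holds.*

- *(a) The set $\mathcal L$ is bounded and all points of $\mathcal X\cap\mathcal L$ are admissible.*
- *(b) All stationary points near a local minimizer $\bar x$ are admissible, and some $z^j$ lies in $N(\bar x,r)$, where $r>0$ is a sufficiently small constant depending only on $f,\bar x,H,\delta$.*

*Then Algorithm 1 has finitely many stages. Unless it stops at a point of $\mathcal X$, the iterates of its last stage converge to some $x^\infty\in\mathcal X$, and there is $\tilde c$ such that for all $k$,*

$$\operatorname{dist}(x^{k+1},\mathcal X)\le\|x^{k+1}-x^\infty\|\le\tilde c\,\operatorname{dist}(x^k,\mathcal X)^{1+\delta},\qquad\|g_{k+1}\|\le\tilde c\,\|g_k\|^{1+\delta}. \tag{4}$$

*Each of these steps uses one evaluation and one linear system. In particular, reaching $\|g\|\le\epsilon$ takes at most $\log_{1+\delta}\log(1/\epsilon)+O(1)$ evaluations in total as $\epsilon\to0$.*

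The assumptions of [S5N, Theorem 4] are the special case of (b) in which $f$ is convex, $\delta=1$, and (P) holds with a single piece.

Theorem 2 is asymptotic. It gives no explicit bound on the number of stages, and both $\tilde c$ and the $O(1)$ term depend on that number.

The proof studies the directional derivative $G=g'(x^*;\cdot)$. A shifted Newton step removes the error only up to an approximate null vector of $V_k$, and $G$ need not be small at that vector. We show that on some open cone, $G$ vanishes on the whole kernel of $\nabla G$ and the generalized Hessians are close to $\nabla G$. A sufficiently late stage whose direction lies in this cone never ends.

## 3 The Sparse Optimal Transport Problem

Let $\nu\in\mathbb R^n$ and $\mu\in\mathbb R^m$ be probability vectors, $(c_{il})$ a cost matrix, and $\gamma>0$. The QROT dual objective, in the variable $x=(\alpha,\beta)$, is

$$f(\alpha,\beta)=\frac12\sum_{i,l}(\alpha_i+\beta_l-c_{il})_+^2-\gamma\langle\nu,\alpha\rangle-\gamma\langle\mu,\beta\rangle. \tag{5}$$

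Its minimum is attained, by quadratic programming duality. Every minimizer gives the optimal plan through $\Pi_{il}=\gamma^{-1}(\alpha_i+\beta_l-c_{il})_+$.

The function (5) is constant along $(\mathbf 1_n,-\mathbf 1_m)$, so its level sets are never bounded. Condition (2) fails at every solution where some $\alpha_i+\beta_l=c_{il}$. Neither fact affects Algorithm 1, and no search over directions is needed.

**Theorem 3.** *Apply Algorithm 1 to (5) with $v^j=\mathbf 1_{n+m}/\sqrt{n+m}$ for all $j$. For all data, all starting points, and every rational $\delta>0$, it has finitely many stages. It either stops at a minimizer or converges to one and satisfies (4).*

## 4 Related Work

**Newton-type Methods** Quadratic convergence under an error bound is classical for smooth convex problems (Li et al., 2004). Its piecewise smooth version requires error bounds for the individual pieces (Fischer et al., 2016). Other analyses rely on strict complementarity, smoothness on a manifold, or a Dennis–Moré condition (Hu et al., 2022; Alphonse et al., 2025).

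**Correction Methods** Feng et al. (2024), Deng et al. (2025), and Ding et al. (2026) move the iterate to a point with a favorable Jacobian, using spectral thresholding or extreme points. The offset has the same purpose but uses no description of the problem. Good cones of approach also appear in the theory of singular smooth equations (Griewank, 1980), where the rate is linear.

**Bundle Methods** The closest general-purpose result is that of Charisopoulos & Davis (2022). We borrow their design of alternating a fast procedure with a linearly convergent fallback while a threshold grows. Their theorem covers general equations and needs no definability, so neither result contains the other. It uses up to $d$ evaluations per fast step. It also requires semi-smoothness uniformly along $\mathcal X$, which already fails for $f(x)=\frac12x_+^2$.

**Degenerate Hessians** Lemma 4 is a definable version of the principle that a gradient is constant on complete affine leaves through points of maximal Hessian rank (Hartman & Nirenberg, 1959). Jerrard & Pakzad (2014) study Sobolev versions. Derivative estimates like Lemma 5 are familiar in stratification theory (Loi, 1998). We prove both in the form needed here.

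**Computational OT** For QROT, the offset acts as an active-set threshold in the spirit of Facchinei et al. (1998). Finite methods for convex quadratic splines are known (Li & Swetits, 1998), and Ding et al. (2026) also treat degenerate QROT. The role of Theorem 3 is to show that the general method covers this application with no assumptions.

## 5 A Test Problem

Let $a,b\in\mathbb R^2$ be unit vectors with $a^Tb=1/2$. Set $f(x)=\phi(a^Tx,b^Tx)$, where

$$\phi(s,u)=\begin{cases}s^2/2,&|u|\le|s|/2,\\ u^2/2,&|s|\le|u|/2,\\ \frac23(s^2-|su|+u^2),&\text{otherwise.}\end{cases}$$

**Proposition 1.** *This function is convex, its gradient is piecewise linear, and its unique minimizer $0$ satisfies (1) and is admissible. Start S5N, with its default parameters and step size rule, at any $x$ with $|a^Tx|\le|b^Tx|/10$ and $0<|b^Tx|\le1/40$. Then $\|g_{k+1}\|\ge\|g_k\|/3$ for every $k$.*

Thus S5N needs on the order of $\log(1/\epsilon)$ evaluations from starting points arbitrarily close to the solution. By Theorem 2(a), Algorithm 1 needs at most $\log_2\log(1/\epsilon)+O(1)$.

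## 6 Conclusion

For piecewise smooth or definable gradients, an error bound and strong semi-smoothness at the solutions suffice to square the error with every evaluation. Two questions remain. One is how to find a good offset direction efficiently in general, since the cone of such directions may be narrow. The other is practical performance, which we have not tested.

## A Additional Definitions

The set $\partial g(x)$ is the convex hull of the limits of Jacobians of $g$ at differentiability points tending to $x$. Its elements are symmetric because $g$ is a gradient. We use two facts about it.

- **(C1)** The map $\partial g$ is compact-valued and upper semi-continuous, and $g(y)-g(x)\in\operatorname{conv}\{V(y-x):V\in\partial g(z),\ z\in[x,y]\}$ (Clarke, 1990, Section 2.6).
- **(C2)** If $g$ is a continuous selection of finitely many $C^1$ maps $F_i$, then $\partial g(x)\subset\operatorname{conv}\{\nabla F_i(x):F_i(x)=g(x)\}$ (Scholtes, 2012, Proposition 4.3.1).

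An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semi-algebraic sets and is closed under Boolean operations, products, and coordinate projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Its members are called definable, and a map is definable if its graph is. We use the following standard facts (van den Dries & Miller, 1996, Section 4).

- **(O1)** A nonempty definable set $A$ has finitely many connected components, and it has measure zero unless it has interior. Moreover, $\dim\bar A=\dim A$ and $\dim(\bar A\setminus A)<\dim A$.
- **(O2)** A definable map on an open set is differentiable almost everywhere. For a definable family of real functions on intervals, there is one integer $N$ such that each member is $C^1$ and monotone on each interval left after removing at most $N$ points.
- **(O3)** For a definable map $G:\mathbb R^d\to\mathbb R^d$, the source and target have finite partitions into definable embedded $C^2$ submanifolds, called strata, such that $G$ maps each source stratum onto a target stratum by a $C^2$ submersion.

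## B Proofs of Theorems

Assumption 1 is in force in all statements about Algorithm 1, and we assume that the algorithm does not stop at a zero gradient.

### B.1 Technical Lemmas

**Lemma 1.** *Let $\theta=1/(32H+16)$. A safeguard step from $y\in\mathcal L$ is well defined and satisfies*

$$\|y^+-y\|\le\|g(y)\|,\qquad f(y^+)\le f(y)-\theta\|g(y)\|^2.$$

*Proof.* It suffices to show that every $\lambda\ge4H+2$ is accepted. For such $\lambda$, the eigenvalues of $V+\lambda I$ lie in $[3\lambda/4,5\lambda/4]$. Hence

$$\|p\|\le\frac{4\|g(y)\|}{3\lambda}\le\|g(y)\|,\qquad g(y)^Tp\le-\frac{4\|g(y)\|^2}{5\lambda}.$$

Let $s\in(0,1]$ be maximal with $[y,y+sp]\subset\mathcal L$. By (C1), $g$ is $H$-Lipschitz on this segment, so

$$f(y+sp)-f(y)\le s\,g(y)^Tp+\tfrac12Hs^2\|p\|^2\le-\frac{s\|g(y)\|^2}{2\lambda}.$$

The right side is negative, so maximality forces $s=1$. $\square$

The *path* is the sequence of all points $z^j$ and all safeguard iterates, in the order generated. The function $f$ is non-increasing along it. Within stage $j$, the tests in step 2 give

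$$\|w^l-w^k\|\le2t_k/j\qquad\text{for all generated }w^k,w^l\text{ with }l\ge k. \tag{6}$$

The next lemma adapts the usual Łojasiewicz length argument (Absil et al., 2005).

**Lemma 2.** *Let $\bar x\in\mathcal X$ satisfy item 1 of Definition 1 on $N(\bar x,R)$, and let $g$ be $L$-Lipschitz there. Suppose that $f\ge f(\bar x)$ at all path points in this ball. Put $\Delta(y)=|f(y)-f(\bar x)|^{1/2}$ and $B_0=6/(\theta\sqrt c)$. If*

$$\|z^j-\bar x\|+B_0\Delta(z^j)\le R/(1+L),$$

*then every later path point is within $B_0\Delta(z^j)$ of $z^j$.*

*Proof.* A safeguard step from $y\in N(\bar x,R/(1+L))$ ends in $N(\bar x,R)$. It satisfies

$$\Delta(y)^2-\Delta(y^+)^2\ge\theta\|g(y)\|^2\ge\theta\sqrt c\,\|g(y)\|\Delta(y),$$

and therefore

$$\|g(y)\|\le\frac{2}{\theta\sqrt c}\big(\Delta(y)-\Delta(y^+)\big). \tag{7}$$

In stage $l$, inequality (6) bounds the jump from $w^0$ to $z^{l+1}$ by $2l\|g(w^0)\|\le2\|g(z^l)\|$. Each $z^l$ starts a safeguard step. So the length of the path from $z^j$ to a later point is at most $3\sum\|g(y)\|$, summed over the starting points of the intervening safeguard steps.

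If those starting points lie in $N(\bar x,R/(1+L))$, then (7) and the monotonicity of $f$ bound this length by $B_0\Delta(z^j)$. The later point then lies in the same ball. Induction finishes the proof. $\square$

In Lemmas 3 to 7, $x^*$ is an admissible point and $L$ is a Lipschitz constant of $g$ on $N(x^*,R)$.

**Lemma 3.** *The limit $G(y)=\lim_{t\downarrow0}g(x^*+ty)/t$ exists for all $y$, and*

$$\|g(x^*+y)-G(y)\|\le(M/\delta)\|y\|^{1+\delta}\qquad(\|y\|\le R). \tag{8}$$

*The map $G$ is positively homogeneous, $L$-Lipschitz, definable, and the gradient of a $C^1$ function $h$.*

*Proof.* Let $\varphi(t)=g(x^*+ty)$. By (C1), $\varphi'(t)\in\partial g(x^*+ty)\,y$ wherever the derivative exists. Item 2 gives

$$\|(\varphi(t)/t)'\|\le M\|y\|^{1+\delta}t^{\delta-1}$$

for almost every $t$ with $t\|y\|\le R$. Integration proves the existence of the limit and (8). Homogeneity and the Lipschitz bound follow from the definition. The maps $g(x^*+t\,\cdot)/t$ are gradients and converge locally uniformly, so $G$ is a gradient.

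Under (D), $G$ is definable because it is the pointwise limit of a definable family.

Under (P), discard the pieces with $F_i(x^*)\ne0$, which are inactive near $x^*$, and put $A_i=\nabla F_i(x^*)$. Then $G(y)\in\{A_iy\}_i$. The hyperplanes orthogonal to the nonzero rows of all differences $A_i-A_l$ cut $\mathbb R^d$ into finitely many open convex cones. Inside each cone, distinct matrices give distinct vectors $A_iy$. By continuity, $G$ equals a single linear map on the closure of that cone. Thus $G$ is semi-algebraic. $\square$

**Lemma 4.** *If $G\not\equiv0$, there is an open ball $U$ on which $G$ is $C^1$, the rank of $\nabla G$ is constant and positive, and*

$$G(\xi)=0\qquad\text{for all }y\in U,\ \xi\in\ker\nabla G(y).$$

*Proof.* Let $Z=G(\mathbb R^d)$ and $\ell=\dim Z$. Since $Z$ contains a ray, $\ell\ge1$. Stratify $G$ by (O3). The open source strata have dense union, so their images are dense in $Z$. By (O1), some open stratum $S_0$ has an image $\Sigma$ of dimension $\ell$.

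Again by (O1), $\Sigma\cap\overline{Z\setminus\Sigma}$ has dimension less than $\ell$. Hence $\Sigma'=\Sigma\setminus\overline{Z\setminus\Sigma}$ is nonempty and open in $\Sigma$. Choose an open ball $U\subset S_0\cap G^{-1}(\Sigma')$.

Fix $y\in U$ and put $u=G(y)$. Let $T$ be the tangent space of $\Sigma$ at $u$, and $P$ the orthogonal projection onto $T$. The symmetric matrix $\nabla G(y)$ has range $T$, so its kernel is $T^\perp$.

*Step 1: the set $P(G^{-1}(u))$ is finite.* Let $S$ be a source stratum that meets $G^{-1}(u)$. Then $G|_S$ is a submersion onto $\Sigma$. For a local $C^2$ parametrization $\chi$ of $S$, the functions

$$\partial_b(h\circ\chi)=\langle G\circ\chi,\partial_b\chi\rangle$$

are $C^1$. Equality of mixed partial derivatives gives $\langle\partial_a(G\circ\chi),\partial_b\chi\rangle=\langle\partial_b(G\circ\chi),\partial_a\chi\rangle$. In other words, the differential $D$ of $G|_S$ satisfies $\langle D\eta,\zeta\rangle=\langle D\zeta,\eta\rangle$ for all vectors $\eta,\zeta$ tangent to $S$.

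If $\zeta$ is tangent to the manifold $S\cap G^{-1}(u)$, then $D\zeta=0$, while $D\eta$ ranges over $T$. So $P\zeta=0$, and $P$ is constant on each component of $S\cap G^{-1}(u)$. There are finitely many strata and finitely many components.

*Step 2: $G=u$ on $y+T^\perp$.* Near $u$, the set $Z$ coincides with $\Sigma$, and $P$ is injective on it. Together with Step 1, this lets us choose $\rho>0$ such that

- if $u'\in Z$, $\|u'-u\|\le2L\rho$, and $Pu'=Pu$, then $u'=u$;
- $Py$ is the only point of $P(G^{-1}(u))$ in $N(Py,\rho)$.

For $\xi\in T^\perp$ define

$$\Phi_\xi:T\cap N(0,\rho)\to T,\qquad\Phi_\xi(\tau)=P\big(G(y+\xi+\tau)-u\big).$$

Suppose that $G(y+\xi)=u$, and let $\xi'\in T^\perp$ satisfy $\|\xi'-\xi\|\le\rho$. If $\Phi_{\xi'}(\tau)=0$, the first property gives $G(y+\xi'+\tau)=u$, and the second then gives $\tau=0$. Hence none of these maps vanishes on the boundary of the ball. By homotopy invariance, they all have the same Brouwer degree at $0$. If this degree is nonzero, each $\Phi_{\xi'}$ has a zero, and so $G(y+\xi')=u$.

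For $\xi=0$ the degree is $\pm1$, since $0$ is the only zero of $\Phi_0$ and the derivative $\nabla G(y)|_T$ is invertible. Advancing in steps of length at most $\rho$ reaches every $\xi\in T^\perp$.

Finally, for $\xi\in T^\perp$, homogeneity and continuity give $G(\xi)=\lim_{s\to\infty}G(y+s\xi)/s=0$. $\square$

**Lemma 5.** *Let $U$ be an open ball on which $G$ is $C^1$. There are an open ball $U'\subset U$ and $K_0,\bar t>0$ such that*

$$\|V-\nabla G(y)\|\le K_0t^\delta\qquad\text{for all }y\in U',\ 0<t<\bar t,\ V\in\partial g(x^*+ty).$$

*Proof.* Under (P), choose $U'$ with closure inside one of the open cones in the proof of Lemma 3. There $G(y)=Ay$ for one matrix $A$. If $F_i$ is active at $x^*+ty$, then (8) gives $\|(A_i-A)y\|=O(t^\delta)$, uniformly for $y\in U'$. For small $t$ this forces $A_i=A$. Now apply (C2).

Under (D), take an open box $Q\subset U$ and define, for small $t>0$ and $y\in Q$,

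$$\psi(t,y)=t^{-\delta}\big(g(x^*+ty)/t-G(y)\big).$$

This map is definable because $\delta$ is rational, and it is bounded by (8). By (O2), its components have uniformly bounded variation along all segments in $Q$ parallel to a coordinate axis. Fubini's theorem gives $\int_Q\|D_y\psi(t,y)\|\,dy\le C_0$, with $C_0>0$ independent of $t$.

Put $K_0=2C_0/|Q|$. Let $E$ be the definable set of pairs $(t,y)$ at which $\psi(t,\cdot)$ is differentiable and $\|D_y\psi\|\le K_0$. By Markov's inequality, each slice $E_t$ has measure at least $|Q|/2$. Hence the points $y$ that belong to $E_{1/n}$ for infinitely many $n$ form a set of measure at least $|Q|/2$.

For each such $y$, the definable set $\{t:(t,y)\in E\}$ accumulates at $0$, so it contains an interval $(0,1/n)$. Therefore, for some $n$, the definable set

$$\{y:(0,1/n)\times\{y\}\subset E\}$$

has positive measure. By (O1) it contains an open ball $U'$.

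For $t<1/n$, the map $g$ is differentiable on the open set $x^*+tU'$, with $\nabla g(x^*+ty)=\nabla G(y)+t^\delta D_y\psi(t,y)$. Since $\nabla G$ is continuous, the bound passes to limits and convex hulls. $\square$

**Definition 2.** *A unit vector $v$ is a* regular direction *at $x^*$ if there are $\varepsilon\in(0,1)$ and $K\ge1$ such that, for all $t\in(0,\varepsilon)$, $y\in N(v,\varepsilon)$, and $V\in\partial g(x^*+ty)$:*

- *(R1) $\|g(x^*+ty)\|\ge t/K$;*
- *(R2) every eigenvalue of $V$ has modulus at most $Kt^\delta$ or at least $1/K$;*
- *(R3) $\|G(\xi)\|\le K(\|V\xi\|+t^\delta\|\xi\|)$ for all $\xi\in\mathbb R^d$.*

**Lemma 6.** *If $G\not\equiv0$, a regular direction exists.*

*Proof.* Take $U$ from Lemma 4 and $U'$ from Lemma 5. Since $\nabla G$ has positive rank, $U'$ contains a closed ball of positive radius on which $G$ does not vanish. This ball excludes the origin.

By compactness and constant rank, there is $\sigma>0$ that bounds from below, on this ball, both $\|G(y)\|$ and the moduli of the nonzero eigenvalues of $\nabla G(y)$. For small $t$, (R1) follows from (8), and (R2) follows from Lemma 5 and Weyl's inequality. By Lemmas 4 and 5,

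$$\|G(\xi)\|\le L\operatorname{dist}\big(\xi,\ker\nabla G(y)\big)\le\frac L\sigma\|\nabla G(y)\xi\|\le\frac L\sigma\big(\|V\xi\|+K_0t^\delta\|\xi\|\big),$$

which is (R3). Rescaling $y$ and $t$ makes the center of the ball a unit vector and changes only the constants. $\square$

**Lemma 7.** *Let $v$ be regular with constants $\varepsilon,K$. There are $j_0,\tau_0>0$ and $C\ge1$, independent of $j$ and $k$, with the following property. Suppose that step $k$ of stage $j$ satisfies*

$$j\ge j_0,\qquad j^2t_k^\delta\le\tau_0,\qquad\|v^j-v\|\le\varepsilon/2,\qquad\|w^k-x^*\|\le\varepsilon t_k/2.$$

*Then:*

1. *$t_k/K\le\|g_k\|\le2Lt_k$;*
2. *$V_k+\lambda_kI$ is invertible, and $\|p^k\|\le3\|w^k-x^*\|+Ct_k/j^2$;*
3. *if $\|p^k\|\le t_k/j$, then $\|g(w^k+p^k)\|\le Ct_{k+1}/j^2$.*

*Proof.* Write $t,V,\lambda,p$ for $t_k,V_k,\lambda_k,p^k$, and put $e=w^k-x^*$. Then $x^k=x^*+ty$ with $y=v^j+e/t\in N(v,\varepsilon)$. For small $\tau_0$, (R1) and the Lipschitz bound give the first claim.

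For large $j_0$ and small $\tau_0$, it follows that $2Kt^\delta\le\lambda\le1/(2K)$. By (R2), every eigenvalue of $V+\lambda I$ has modulus at least $\lambda/2$. Thus

$$\|(V+\lambda I)^{-1}\|\le2/\lambda,\qquad\|(V+\lambda I)^{-1}V\|\le3.$$

All constants implied by $O(\cdot)$ below are independent of $j$ and $k$. By item 2 of Definition 1, system (3) can be written as

$$(V+\lambda I)p=-Ve-b,\qquad\|b\|=O(t^{1+\delta}),$$

where $b$ includes any permitted residual. Since $\lambda\ge j^2(t/K)^\delta$, the second claim follows.

Now let $\|p\|\le t/j$ and $\xi=e+p$. Then $\|\xi\|\le2t$, and $V\xi=-b-\lambda p$ has norm $O(jt^{1+\delta})$. By (R3) and (8), $\|g(x^*+\xi)\|=O(jt^{1+\delta})$. The third claim follows because $t_{k+1}\ge j^3(t/K)^{1+\delta}$. $\square$

**Lemma 8.** *Suppose that there are infinitely many stages and that $(z^j)$ has an admissible cluster point $x^*$. Then $G\not\equiv0$. Moreover, if $v$ is regular at $x^*$ with constants $\varepsilon,K$, then $\|v^j-v\|\le\varepsilon/2$ holds for only finitely many $j$.*

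*Proof.* Along the path, $f$ decreases to $f(x^*)$. Applying Lemma 2 along a subsequence with $z^j\to x^*$ shows that the whole path converges to $x^*$. The lemma then applies to every large $j$. With $B=B_0/\sqrt c$, it gives

$$\|z^j-x^*\|\le B_0\Delta(z^j)\le B\|g(z^j)\|. \tag{9}$$

Lemma 1 and item 1 of Definition 1 give $\Delta(z^{j+1})^2\le(1-\theta c)\Delta(z^j)^2$. Hence $\|g(z^j)\|\le LB_0\Delta(z^j)$ decays geometrically. The initial offset of stage $j$ satisfies $t_0\le j\|g(z^j)\|$, so

$$j^5t_0^\delta\to0\qquad(j\to\infty). \tag{10}$$

If $G\equiv0$, then (8) and (9) give $\|g(z^j)\|=O(\|g(z^j)\|^{1+\delta})$. This is impossible, since $0<\|g(z^j)\|\to0$.

Now suppose that $\|v^j-v\|\le\varepsilon/2$ for arbitrarily large $j$. Fix such a stage, and let $\kappa$ be the index at which it leaves step 2. We show that for large $j$ no exit test can trigger at $\kappa$.

For $k\le\kappa$ we have $t_k\le t_0$. By (6) and (10), all points of the stage lie in $N(x^*,R)$, and the first three hypotheses of Lemma 7 hold. All largeness requirements on $j$ below are independent of $k$ and $\kappa$.

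*Step 1: $z^{j+1}=w^\kappa$.* This is clear if $\kappa=0$, so let $\kappa\ge1$. Since $f(z^{j+1})\le f(w^0)$, inequalities (6) and (9) give

$$\|w^0-x^*\|\le\frac{2t_0}j+B_0\Delta(w^0)\le\frac{2t_0}j+\frac{Bt_0}{j^2}\le\frac{\varepsilon t_0}2.$$

Lemma 7 therefore applies at $k=0$. Together with (6), it yields

$$\|g(w^\kappa)\|\le\frac{Ct_1}{j^2}+\frac{2Lt_1}j\le t_1\le(2L)^{1+\delta}j^5t_0^\delta\,\|g(w^0)\|. \tag{11}$$

If $f(w^\kappa)>f(w^0)$, the next safeguard step starts at $w^0$, and so

$$\theta\|g(w^0)\|^2\le f(w^0)-f(x^*)<f(w^\kappa)-f(x^*)\le\|g(w^\kappa)\|^2/c.$$

This contradicts (10) and (11) for large $j$. Hence $z^{j+1}=w^\kappa$, and (9) gives

$$\|w^\kappa-x^*\|\le B\|g(w^\kappa)\|. \tag{12}$$

*Step 2: for every $k\le\kappa$, we have $\|g(w^k)\|\le Ct_k/j^2$ and Lemma 7 applies.* The inequality holds at $k=0$ by the definition of $t_0$. If it holds at $k$, then (6) and (12) give

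$$\|w^k-x^*\|\le\frac{2t_k}j+B\Big(\frac{Ct_k}{j^2}+\frac{2Lt_k}j\Big)\le\frac{\varepsilon t_k}2.$$

So Lemma 7 applies at $k$. If $k<\kappa$, then $\|p^k\|\le t_k/j$, and the third claim of that lemma gives the inequality at $k+1$.

*Step 3: the stage does not end at $\kappa$.* By Step 2 and (12), $\|w^\kappa-x^*\|\le BCt_\kappa/j^2$. Lemma 7 shows that $V_\kappa+\lambda_\kappa I$ is invertible. With (10), it also gives

$$\|p^\kappa\|\le\frac{(3B+1)Ct_\kappa}{j^2}\le\frac{t_\kappa}j,\qquad t_{\kappa+1}\le j^3(2Lt_\kappa)^{1+\delta}\le\frac{t_\kappa}2.$$

No exit test triggers, which contradicts the definition of $\kappa$. $\square$

### B.2 Proof of Theorem 1

By Lemma 1 and the lower bound on $f$, the sum of $\|g(y)\|^2$ over the starting points of all safeguard steps is finite. Hence step 1 of each stage ends. If there are infinitely many stages, then $g(z^j)\to0$.

If $j$ is the last stage, then $t_{k+1}\le t_k/2$ for all $k$. By (6), $w^k$ converges to some $x^\infty$, and

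$$\|x^k-x^\infty\|\le3t_k. \tag{13}$$

Since $j^3\|g_k\|^{1+\delta}=t_{k+1}\to0$, the limit lies in $\mathcal X$. $\square$

### B.3 Proof of Theorem 2

In case (b), choose $R$ so that on $N(\bar x,R)$ we have $f\ge f(\bar x)$, item 1 holds for $\bar x$, and all stationary points are admissible. Choose $r$ so that the displayed hypothesis of Lemma 2 holds whenever $z^j\in N(\bar x,r)$.

Suppose that there are infinitely many stages. In case (a), $(z^j)$ stays in the compact set $\mathcal L$. In case (b), Lemma 2 keeps its tail in $N(\bar x,R)$. In both cases, Theorem 1 provides an admissible cluster point $x^*$.

By Lemmas 8 and 6, $x^*$ has a regular direction $v$. Recurrence puts infinitely many $v^j$ in $N(v,\varepsilon/2)$, contradicting Lemma 8.

So there is a last stage $j$. By (13), all its iterates and their nearest points in $\mathcal X$ lie in $N(x^\infty,6t_0)$. Let $L$ be a Lipschitz constant of $g$ on this ball. Then

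$$\|x^{k+1}-x^\infty\|\le3j^3\|g_k\|^{1+\delta}\le3j^3L^{1+\delta}\operatorname{dist}(x^k,\mathcal X)^{1+\delta},$$

and $\|g_{k+1}\|\le3Lj^3\|g_k\|^{1+\delta}$. This proves (4).

The work done before the final loop is finite and does not depend on $\epsilon$. Iterating (4) from an index with $\tilde c\|g_k\|^\delta\le1/2$ gives the evaluation count. $\square$

### B.4 Proof of Theorem 3

The gradient of (5) is piecewise affine, so Assumption 1 holds. Property (P), and hence item 2 of Definition 1, holds at every minimizer for every $\delta$.

A piecewise affine map with a nonempty zero set satisfies (1) whenever $\|g(x)\|\le\varrho$, for some $c,\varrho>0$ (Robinson, 1981). By convexity, $c(f(x)-\min f)\le\|g(x)\|^2$ at all such points. Thus every minimizer is admissible.

We next check that $v=\mathbf 1_{n+m}/\sqrt{n+m}$ is regular at each minimizer $x^*$. Define $a_{il}$ by $a_{il}^Tx=\alpha_i+\beta_l$, and put

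$$J=\{(i,l):a_{il}^Tx^*\ge c_{il}\},\qquad A=\sum_{(i,l)\in J}a_{il}a_{il}^T.$$

The set $J$ is nonempty because the optimal plan has mass one. All numbers $a_{il}^Tv$ are positive. So, for $y$ near $v$ and small $t>0$, the number $a_{il}^T(x^*+ty)-c_{il}$ is positive on $J$ and negative off $J$. Hence $\partial g(x^*+ty)=\{A\}$ and $g(x^*+ty)=tAy$. Since $v^TAv>0$, (R1) and (R2) hold.

If $A\xi=0$, then $a_{il}^T\xi=0$ on $J$, and so $G(\xi)=0$. Since $G$ is Lipschitz, (R3) follows.

Suppose that there are infinitely many stages. Eventually all safeguard steps start at points with $\|g\|\le\varrho$. They satisfy (7) with $\Delta=(f-\min f)^{1/2}$, so the length estimate in the proof of Lemma 2 shows that the path is bounded. A cluster point of $(z^j)$ is then a minimizer, and $v^j=v$ contradicts Lemma 8.

Thus there is a last stage, and (4) follows as in Section B.3. $\square$

### B.5 Proof of Proposition 1

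The third formula for $\phi$ equals both $\frac12s^2+\frac23(|u|-|s|/2)^2$ and $\frac12u^2+\frac23(|s|-|u|/2)^2$. So $\phi$ is $C^1$ with convex quadratic pieces, and it is therefore convex. The function $f$ is homogeneous of degree two and positive away from $0$. Euler's identity $\langle g(x),x\rangle=2f(x)$ gives (1), and (P) is clear.

With its defaults, S5N uses $\lambda=\mu_k\|g_k\|$ and $\mu_0=1$. It takes the unit step whenever that step lowers $f$. It increases $\mu_k$ only if the actual decrease is less than one quarter of the decrease predicted by the quadratic model.

Write $s=a^Tx$ and $u=b^Tx$. Suppose that $|s|\le|u|/10$, $0<|u|\le1/40$, and $\mu_k\le1$. Then $g=ub$, $V=bb^T$, and $\lambda\le1/40$. The unit step gives

$$u^+=\frac{\lambda u}{1+\lambda},\qquad s^+=s-\frac u{2(1+\lambda)}.$$

Consequently,

$$\frac{|u|}3\le|s^+|\le\frac{3|u|}5,\qquad|u^+|\le\frac{|u|}{40}\le\frac{|s^+|}{10}.$$

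It follows that $f(x^+)=(s^+)^2/2\le0.36f(x)$. The predicted decrease is $\frac12u^2-\frac12(u^+)^2\le f(x)$, so the ratio of actual to predicted decrease is at least $0.64$. The unit step is taken and $\mu_{k+1}\le1$.

The same hypotheses now hold with $a$ and $b$ exchanged, and $\|g(x^+)\|=|s^+|\ge\|g(x)\|/3$. Induction completes the proof. $\square$
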